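# Multiscale Support Vector Regression on Spheres: An Oracle Inequality and Adaptive Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that multiscale support vector regression (SVR) on the sphere $\mathbb S^n$, $n\ge2$, applied to local averages of the data, denoises and compresses as wavelet shrinkage does, although no coefficient is discarded. We use Wendland kernels of Sobolev order $\sigma$ and quasi-uniform centres with any fixed refinement ratio. The support radii are a sufficiently large multiple of the mesh norms, the regularization parameters are small, and the cut-off parameters grow with the level. The main result is an oracle inequality which bounds both the $L_2$ error and the number of support vectors, for every square integrable target, in terms of its needlet coefficients.

Given $M$ observations with sub-exponential noise at random sites whose density is known and bounded below, a version tuned on held-out data attains the minimax risk $M^{-2\beta/(2\beta+n)}$, with no logarithmic factor. This holds on every uniformly bounded ball of the Besov space $B^\beta_{q,\infty}$ with $n(1/q-1/2)_+<\beta<\beta_*$, where $\beta_*<\sigma$ is fixed in advance. Neither $\beta$ nor $q$ has to be known. The expected number of support vectors is $O(M^{n/(2\beta+n)})$, the least possible order for expansions in these kernels at this accuracy. For $q<2$ and $\beta\ge n/q$, no linear estimator attains this risk.

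**Keywords:** multiscale, support vector regression, unit sphere, oracle inequality, spatial adaptivity

## 1. Introduction

Many geophysical fields are smooth over most of the globe and irregular near a few coasts, ridges or fronts. They are observed with noise at scattered sites. A good reconstruction should smooth strongly in regions of the first kind and spend its coefficients in regions of the second.

Compactly supported spherical basis functions (SBFs) of several scales are natural for this task. The residual correction scheme of Floater and Iske (1996) fits the data with wide kernels first, and then fits what remains with narrower ones. Le Gia, Sloan and Wendland (2010) proved its convergence on spheres, and Le Gia and Wendland (2014) studied the effect of dropping small coefficients. Adaptive choices of centres have recently been analysed by Lot and Rieger (2026), Avesani et al. (2026) and Kempf (2026).

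For noisy data, Xu, Lu and Zhong (2015) replaced interpolation at each level by SVR, which is based on Vapnik's loss
$$|r|_\varepsilon=\max\{|r|-\varepsilon,0\}.$$
Zhong, Le Gia and Wang (2019), whose paper is our starting point, combined this method with the discarding of coefficients on the sphere. Their estimates require a target in $H^\beta$ with $\beta>n/2$, do not fall below the noise level, and do not bound the number of retained coefficients. Their last experiment suggests that more is true. For a discontinuous target, a threshold as small as $10^{-5}$ removes about three quarters of the coefficients. This points to the loss itself as the source of the compression.

The standard kernel methods do not denoise and compress optimally. Linear estimators, such as kernel ridge regression and multiscale least squares with fixed parameters, miss the minimax rate for spatially inhomogeneous functions (Donoho and Johnstone, 1998). For ordinary SVR with a fixed cut-off and unbounded noise, the number of support vectors is typically proportional to the sample size (Steinwart and Christmann, 2008).

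The benchmark is wavelet shrinkage (Donoho and Johnstone, 1994), or needlet shrinkage on the sphere (Baldi et al., 2009). With threshold $t$, its risk is governed by $\sum_\lambda\min\{\theta_\lambda^2,t^2\}$, where $\theta_\lambda$ are the coefficients of the target. Kernel expansions with the approximation power of wavelets were constructed by DeVore and Ron (2010) and Hangelbroek and Ron (2010), who use a wavelet expansion to place the centres. Girosi (1998) related SVR at one scale to $\ell_1$ penalization.

In this manuscript we show that multiscale SVR meets the benchmark up to the smoothness of its kernel. Fix $\beta_*\in[n/2,\sigma)$ and put $p=2n/(2\beta_*+n)$. The data at level $j$ are averages at the kernel scale $\eta_j$, and the cut-off parameter is $t\eta_j^{-n/2}$. Under Assumption 5, with support radii a large multiple of the mesh norms, Theorem 9 gives
$$\|f-f_k\|_2^2+t^2\,\#\{\text{support vectors}\}\le C\Big(t^2+\sum_\lambda\min\{\theta_\lambda^2,\ t^{2-p}|\theta_\lambda|^p\}\Big)\tag{1}$$
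for every $f\in L_2$, up to explicit terms for the data errors and for stopping at level $k$. The exponent $p$ can be taken close to zero when the kernel is very smooth.

Theorem 10 is a converse: for each target, the number of support vectors obeys a power law exactly when the number of large needlet coefficients does. Theorem 13 gives the statistical result stated in the abstract, and Theorem 15 shows that it is optimal. Such rates are classical for wavelet estimators. To our knowledge, neither (1) nor the adaptive minimax property was known for a multiscale kernel scheme.

The difficulty is that each level is a globally coupled quadratic program whose error is passed to all later levels. We show that SVR is almost nonexpansive in spatially weighted native space norms. Consequently, away from large needlet coefficients, the residual stays smooth at the scale of the kernel. It then overshoots its tube only slightly between the centres and lies inside the next, wider tube, so that it creates no new support vectors.

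Section 2 collects the preliminaries and proves the weighted estimate. Section 3 states the algorithm. Sections 4 and 5 analyse arbitrary data and random noise, respectively. Section 6 contains the lower bounds.

## 2. Preliminaries

Throughout, $n\ge2$, distances are Euclidean, $B(x,r)$ is a spherical cap, and $|E|$ is surface measure. We write $a\asymp b$ if $a/b$ lies between two positive constants.

### 2.1 Needlets and Besov spaces on the unit sphere

Let $Z_l$ be the reproducing kernel of the spherical harmonics of degree $l$. If $\mathsf g$ is smooth, compactly supported and constant near zero, then for all $m$ and $A$,
$$\Big|\nabla_x^m\sum_l\mathsf g(l/N)Z_l(x,y)\Big|\le CN^{n+m}(1+N|x-y|)^{-A},\qquad N\ge1.\tag{2}$$
The constant depends on $\mathsf g$ through its support and finitely many derivatives (Dai and Xu, 2013, Section 2.6).

Fix a smooth $\mathsf h$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\eta\le1$, let $V_\eta$ be the averaging operator with kernel $K_\eta=\sum_l\mathsf h(\eta l)Z_l$. By (2), $\sup_\eta|V_\eta g|$ is bounded by a multiple of the Hardy–Littlewood maximal function of $g$.

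We use the needlets $\psi_\lambda$ of Narcowich, Petrushev and Ward (2006). Each has a level $|\lambda|=i\ge0$ and a centre $x_\lambda$, and the centres of level $i$ are $c2^{-i}$-separated. The needlets of level zero are constant. For $i\ge1$,
$$\psi_\lambda=c_\lambda\sum_l\mathsf g(l/2^{i-1})Z_l(\cdot,x_\lambda),\qquad c_\lambda\asymp2^{-in/2},$$
with a fixed smooth $\mathsf g$ supported in $[1/2,2]$. They form a Parseval frame. Thus $f=\sum\theta_\lambda\psi_\lambda$ with $\theta_\lambda=(f,\psi_\lambda)_{L_2}$, and $\|\sum a_\lambda\psi_\lambda\|_2^2\le\sum a_\lambda^2$. By the same reference, for $0<q\le\infty$ the Besov quasi-norm may be defined as
$$\|f\|_{B^\beta_{q,\infty}}=\sup_i2^{i(\beta+n/2-n/q)}\big\|(\theta_\lambda)_{|\lambda|=i}\big\|_{\ell_q}.$$

From (2) and the supports of the filters,
$$|\nabla^m\psi_\lambda(x)|+|\nabla^mV_\eta\psi_\lambda(x)|\le C2^{|\lambda|(n/2+m)}(1+2^{|\lambda|}|x-x_\lambda|)^{-A},\tag{3}$$
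$$V_\eta\psi_\lambda=\psi_\lambda\ \text{ if }2^{|\lambda|}\eta\le1,\qquad V_\eta\psi_\lambda=0\ \text{ if }2^{|\lambda|}\eta\ge8.\tag{4}$$

### 2.2 Scaled kernels

Let $W$ be continuous and supported in $[0,1]$, and put $\Phi_\eta(x,y)=\eta^{-n}W(|x-y|/\eta)$ for $0<\eta\le1$. We require that, for some $\sigma>n/2$, its Fourier symbols satisfy
$$c_1(1+\eta l)^{-2\sigma}\le\hat\phi_\eta(l)\le c_2(1+\eta l)^{-2\sigma},\tag{5}$$
$$(\eta l)^{2\sigma}\hat\phi_\eta(l)\to c_0>0\quad\text{as }\eta l\to\infty,\text{ uniformly in }\eta.\tag{6}$$
The native space is $H^\sigma(\mathbb S^n)$, with norm $\|u\|_\eta^2=\sum|\hat u_{lm}|^2/\hat\phi_\eta(l)$ and inner product $\langle\cdot,\cdot\rangle_\eta$. Its dual norm under the $L_2$ pairing is $\|\cdot\|_\eta'$.

**Lemma 1** *The Wendland function of class $C^{2k_0}$ on $\mathbb R^{n+1}$ satisfies (5) and (6) with $\sigma=k_0+(n+1)/2$.*

**Proof** Estimate (5) is due to Le Gia, Sloan and Wendland (2010). On $[0,1]$, $W$ is a polynomial whose lowest odd power is $r^{2k_0+1}$. It vanishes at $1$ to order $m_0-1$, where $m_0=\lfloor(n+1)/2\rfloor+2k_0+2$ (Wendland, 2005, Chapter 9).

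Let $R_l^a$ be the Jacobi polynomial $P_l^{(a,a)}$ normalized by $R_l^a(1)=1$. For $a\ge0$ and $l\ge1$ one has (Szegő, 1975)
$$(1-t^2)^aR_l^a=-\frac{\big((1-t^2)^{a+1}R_{l-1}^{a+1}\big)'}{2a+2},\qquad|R_l^a(t)|\le C\big(l\sqrt{1-t^2}\big)^{-a-1/2}.$$
Integrate by parts $m\ge1$ times in the Funk–Hecke formula, where $a=n/2-1$, and use $1-(x\cdot y)^2\le|x-y|^2$. For $l\ge2m$, the symbol of a kernel $\eta^{-n}G(|x-y|^2/\eta^2)$ is then bounded in modulus by
$$C(\eta l)^{-(n-1)/2-m}\int_0^\infty u^{(n-3)/4+m/2}\,|G^{(m)}|(du).$$

Write $W(r)=W_{\rm odd}(r)+G(r^2)$ for all $r\ge0$, where $W_{\rm odd}$ is the odd part of the polynomial. With a smooth cut-off, split $G$ into a compactly supported part and a smooth part supported in $[2,\infty)$. For the first part take $m=m_0$. For the second take $m\ge m_0$ so large that the integral converges. Both contributions are $O((\eta l)^{-2\sigma-1/2})$.

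For odd $i$, the symbol of $|x-y|^i$ is a constant multiple of $\Gamma(l-i/2)/\Gamma(l+n+i/2)\sim l^{-n-i}$. Since $n+2k_0+1=2\sigma$, the limit in (6) exists. It is positive by (5). ∎

### 2.3 Local norms

Fix a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and fix $0<\alpha<\min\{1,\sigma-n/2\}$. Put
$$\chi_x=\chi(|x-\cdot|/\eta),\qquad N_\eta u(x)=\eta^{-n/2}\|\chi_xu\|_\eta,\qquad|w|_{\eta,E}=\max_{m\le\lceil\sigma\rceil}\eta^m\sup_E|\nabla^mw|.$$

**Lemma 2** *The following hold uniformly for $0<\eta\le1$.*

*(a) If $u$ is supported in $B(x,r)$, then $\|wu\|_\eta\le C|w|_{\eta,B(x,r+\eta)}\|u\|_\eta$. The same holds for the dual norm.*

*(b) $\int\eta^{-n}\|\chi_xu\|_\eta^2\,dx\asymp\|u\|_\eta^2$. The same holds for the dual norm and for any fixed dilate of $\chi$.*

*(c) $|u(x)|\le CN_\eta u(x)$, and $|u(x)-u(y)|\le C(|x-y|/\eta)^\alpha N_\eta u(x)$ if $|x-y|\le\eta$.*

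**Proof** By (5), $\|u\|_\eta\asymp\|(1-\eta^2\Delta)^{\sigma/2}u\|_2$. The latter norms form an interpolation scale, and at an integer order $m$ they are equivalent to $\sum_{i\le m}\eta^i\|\nabla^iu\|_2$. At the orders $0$ and $\lceil\sigma\rceil$, the Leibniz rule and the Cauchy–Schwarz inequality bound multiplication by a cut-off of $w$, and also the mutually adjoint maps
$$u\mapsto(\eta^{-n/2}\chi_xu)_x,\qquad(u_x)_x\mapsto\eta^{-n/2}\int\chi_xu_x\,dx.$$
Interpolation and duality give these bounds at the orders $\pm\sigma$. The composition of the two maps is multiplication by a constant $\asymp1$. This proves (a) and (b).

For (c), apply the reproducing property to $\chi_xu$. We have $\|\Phi_\eta(\cdot,x)\|_\eta^2=W(0)\eta^{-n}$ and
$$\|\Phi_\eta(\cdot,x)-\Phi_\eta(\cdot,y)\|_\eta^2\le C\sum_ll^{n-1}(1+\eta l)^{-2\sigma}(l|x-y|)^{2\alpha}\le C\eta^{-n}(|x-y|/\eta)^{2\alpha}.\qquad∎$$

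In particular, $N_\eta1$ is a constant $\asymp1$, and so $N_\eta w(x)\le C|w|_{\eta,B(x,4\eta)}$.

From now on we fix numbers
$$n/2\le\beta_*<\sigma_0<\sigma_1<\sigma,\qquad p=\frac{2n}{2\beta_*+n}\le1,$$
and an integer $b$ with $2bp>n$. For $z\in\mathbb S^n$ and $R\ge\eta$, let $w_{z,R}(x)=(1+|x-z|^2/R^2)^{-b}$. Lemma 2(a), applied to this weight and its reciprocal, and Lemma 2(b) give
$$\|w_{z,R}u\|_\eta^2\asymp\int w_{z,R}^2(N_\eta u)^2.\tag{7}$$

Define
$$P_\eta g(z)=\eta^{-n}\int(1+|x-z|/\eta)^{-4b}g(x)\,dx,\qquad[u]_\eta=\big(P_\eta(N_\eta u)^2\big)^{1/2}.$$
At each point $[u]_\eta$ is a norm of $u$. By (7), Lemma 2 and the triangle inequality,
$$|u|\le CN_\eta u\le C[u]_\eta,\qquad\|[u]_\eta\|_2\asymp\|u\|_\eta,\qquad[u]_\eta(x)\le(1+|x-z|/\eta)^{2b}[u]_\eta(z).\tag{8}$$
For $g\ge0$ and $\eta'=r\eta$ with $r\le1$, comparing kernels gives
$$r^{4b}P_\eta g\le P_{\eta'}g\le r^{-n}P_\eta g,\qquad\frac1{|B(z,\eta)|}\int_{B(z,\eta)}P_{\eta'}g\le CP_\eta g(z).\tag{9}$$
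The last constant is independent of $r$. Indeed, the integral of the kernel of $P_{\eta'}$ at $(\cdot,y)$ over $B(z,\eta)$ is always bounded, and it is at most $Cr^{4b-n}(|y-z|/\eta)^{-4b}$ when $|y-z|>2\eta$.

The next lemma uses the conjugation idea of Combes and Thomas (1973).

**Lemma 3** *If $R/\eta$ is sufficiently large and $w=w_{z,R}$, then*
$$|\langle w^{-1}u,wv\rangle_\eta-\langle u,v\rangle_\eta|\le C(\eta/R)\|u\|_\eta\|v\|_\eta.$$

**Proof** The integral operator $T$ with kernel $\Phi_\eta$ is an isometry from the dual space onto the native space, and $\langle u,v\rangle_\eta=(T^{-1}u,v)$. Since $1/w$ is a polynomial on $\mathbb R^{n+1}$, Taylor's formula gives
$$wTw^{-1}-T=\sum_{1\le|\mathbf m|\le2b}g_{\mathbf m}T_{\mathbf m},\qquad g_{\mathbf m}=\frac{\eta^{|\mathbf m|}}{\mathbf m!}\,w\,\partial^{\mathbf m}(1/w).$$
Here $T_{\mathbf m}$ has the kernel $((y-x)/\eta)^{\mathbf m}\Phi_\eta(x,y)$, and $|g_{\mathbf m}|_{\eta,\mathbb S^n}\le C\eta/R$.

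Let $\tilde\chi_a=\chi(|a-\cdot|/(2\eta))$. The compact support of $W$ gives $\chi_aT_{\mathbf m}g=\chi_aT_{\mathbf m}(\tilde\chi_ag)$. Expanding $y-x=(y-a)+(a-x)$ and applying Lemma 2(a) on both sides of $T$, we obtain $\|\chi_aT_{\mathbf m}g\|_\eta\le C\|\tilde\chi_ag\|'_\eta$. Lemma 2(b) now shows that $\|T_{\mathbf m}\|\le C$.

Thus $\|wTw^{-1}-T\|\le C\eta/R$. A Neumann series gives $\|wT^{-1}w^{-1}-T^{-1}\|\le C\eta/R$, which is the assertion. ∎

### 2.4 Function approximation by the SVR method

For data $y$ on a finite set $X$ and parameters $\varepsilon,\gamma>0$, let $s$ minimize
$$\frac1{\#X}\sum_{x\in X}|y(x)-s(x)|_\varepsilon+\gamma\|s\|_\eta^2.\tag{10}$$
It is characterized by $s=\sum_xa_x\Phi_\eta(\cdot,x)$, where $2\gamma(\#X)a_x$ is a subgradient of $|\cdot|_\varepsilon$ at $y(x)-s(x)$. The points with $a_x\ne0$ are the *support vectors*. At each of them,
$$\operatorname{sign}(a_x)\,(y(x)-s(x))\ge\varepsilon.\tag{11}$$

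**Lemma 4** *Let $U\in H^\sigma$ satisfy $|y-U|\le\varepsilon$ on $X$. If $R/\eta$ is sufficiently large and $w=w_{z,R}$, then*
$$\|ws\|_\eta^2+\|w(U-s)\|_\eta^2\le(1+C\eta/R)\|wU\|_\eta^2.$$
*In particular, $[s]_\eta+[U-s]_\eta\le C[U]_\eta$ on $\mathbb S^n$. The constants do not depend on $X$, $y$, $\varepsilon$ or $\gamma$.*

**Proof** By (11), $a_x(U-s)(x)\ge0$ for every $x\in X$. Hence
$$\langle s,w^2(U-s)\rangle_\eta=\sum_xa_xw(x)^2(U-s)(x)\ge0.$$
Lemma 3 yields $\langle ws,w(U-s)\rangle_\eta\ge-C(\eta/R)\|ws\|_\eta\|w(U-s)\|_\eta$. Expanding $\|ws+w(U-s)\|_\eta^2$ proves the first claim. The second follows from (7) with $R/\eta$ fixed. ∎

## 3. Multiscale SVR approximation method on $\mathbb S^n$

Let $X_1,X_2,\dots$ be finite sets of centres, not necessarily nested. The set $X_j$ has $M_j$ points, mesh norm $h_j$ and minimal distance $q_j$, and it carries the scale $\eta_j$. A subscript $j$ on $\Phi$, $V$, $K$, $N$, $P$, $[\cdot]$ or a native space norm stands for $\eta_j$, while $\|\cdot\|_2$ and $\|\cdot\|_p$ always denote Lebesgue (quasi-)norms. We put $V_0=0$ and $\bar\jmath=\lfloor\log_2(1/\eta_j)\rfloor$.

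The following is the algorithm of Zhong, Le Gia and Wang (2019) with all discarding thresholds set to zero.

**Algorithm 1** (Multiscale SVR)

- **Input:** data $y_j$ on $X_j$ for $j=1,\dots,k$.
- Set $f_0=0$. For $j=1,\dots,k$:
  1. Form the residual $r_j=y_j-f_{j-1}|_{X_j}$.
  2. Let $s_j$ minimize (10) for the data $r_j$ and the parameters $\eta_j,\varepsilon_j,\gamma_j$. Let $S_j$ be its set of support vectors.
  3. Set $f_j=f_{j-1}+s_j$.
- **Output:** $f_k$, a sum of $\sum_j\#S_j$ SBFs.

**Assumption 5**

- **A1** The kernel satisfies (5) and (6).
- **A2** We have $h_j\le\rho q_j$ and $\eta_j=\nu h_j$ with $\rho,\nu\ge1$. With $\eta_0=1$, the scales satisfy $\mu_0\le\eta_j/\eta_{j-1}\le\mu$ for $j\ge1$, where $0<\mu_0\le\mu<1$ are arbitrary.
- **A3** The cut-off parameters are $\varepsilon_j=t_{\bar\jmath}\,\eta_j^{-n/2}$, where $t_0,t_1,\dots$ are positive and $1\le t_{i'}/t_i\le1+i'-i$ for $i'\ge i$.
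- **A4** Each $\gamma_j$ is so small that $|r_j-s_j|\le\varepsilon_j$ on $X_j$.

Constants may depend on the quantities fixed in Section 2 and on $\rho,\mu_0,\mu$. Until the end of Section 4, dependence on $\nu$ is shown by writing $C_\nu$ or $c_\nu$. No constant depends on $k$, the $t_i$, the target or the data. Note that $\mu^{-n/2}\varepsilon_j\le\varepsilon_{j+1}\le C\varepsilon_j$.

For $x\in X_j$, let $\omega_x$ be a standard smooth bump supported in the open cap of radius $h_j/\rho$ about $x$, with $\omega_x(x)=1$. It vanishes at the other centres. For $i\in\{j,j+1\}$, Lemma 2 gives
$$[\omega_x]_i\le C_\nu(1+|\cdot-x|/\eta_j)^{-2b},\qquad\Big\|\sum_xc_x\omega_x\Big\|_i^2\le\frac{C_\nu}{M_j}\sum_xc_x^2.\tag{12}$$

Condition A4 holds whenever $\gamma_j\max|r_j|\le c_\nu M_j^{-1/2}$. To see this, let $s=\sum a_x\Phi_j(\cdot,x)$ be the function of least norm with $|r_j-s|\le\varepsilon_j$ on $X_j$. Comparison with $\sum r_j(x)\omega_x$ gives
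$$|a_x|=|\langle s,\omega_x\rangle_j|\le C_\nu M_j^{-1/2}\max|r_j|.$$
Thus $2\gamma_jM_j|a_x|\le1$, and $s$ satisfies the optimality conditions of (10).

## 4. Multiscale analysis for arbitrary data

Put $\kappa=(1-\mu^{n/2})/6$ and $\delta_j=\kappa\varepsilon_j$. We compare the algorithm with reference functions $F_0=0$ and $F_1,\dots,F_k\in H^\sigma$ that satisfy
$$|y_j-F_j|\le\delta_j\quad\text{on }X_j.$$
They will be chosen in the proof of Theorem 9. Define
$$d_j=F_j-F_{j-1},\qquad u_j=F_j-f_{j-1},\qquad v_j=F_j-f_j,\qquad A_j=[u_j]_j,\qquad D_j=[d_j]_j.$$
Then $v_j=u_j-s_j$, $u_j=v_{j-1}+d_j$ and $v_0=0$. Terms involving $A_0$ or $\varepsilon_0$ are read as zero.

Lemma 4 applies with $U=u_j$, so
$$[s_j]_j+[v_j]_j\le CA_j.\tag{13}$$
Every point lies within $\eta_j/\nu$ of $X_j$. Hence A4 and Lemma 2(c) give, on the whole sphere,
$$|v_j|\le\varepsilon_j+\delta_j+C\nu^{-\alpha}N_jv_j\le\varepsilon_j+\delta_j+C\nu^{-\alpha}A_j.\tag{14}$$

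**Lemma 6** *Let Assumption 5 hold with $\nu$ sufficiently large. For $1\le j\le i\le\min\{j+m,k\}$,*
$$\big(P_j(N_iu_i)^2\big)^{1/2}\le C_1(\eta_i/\eta_j)^{\sigma_1}A_j+C_1\varepsilon_i+C(m)\max_{j<l\le i}D_l,\tag{15}$$
*where $C_1$ does not depend on $m$.*

**Proof** Choose $\vartheta>0$ with $(1+\vartheta)^2\mu^{\sigma-\sigma_1}<1$. As in Le Gia, Sloan and Wendland (2010), split the degrees at a multiple of $1/\eta_{l+1}$. If this multiple is large, (6) for the high degrees and (5) for the low degrees give
$$\|v\|_{l+1}\le(1+\vartheta)(\eta_{l+1}/\eta_l)^\sigma\|v\|_l+C\|v\|_2.$$

Take $w=w_{z,L\eta_j}$, with $L$ fixed so large that Lemma 4 gives $\|wv_l\|_l\le(1+\vartheta)\|wu_l\|_l$ for all $l\ge j$. By (14) and (7),
$$\|wv_l\|_2\le C\varepsilon_l\eta_j^{n/2}+C\nu^{-\alpha}\|wv_l\|_l.$$
Combining the three estimates,
$$\|wu_{l+1}\|_{l+1}\le\big((1+\vartheta)^2(\eta_{l+1}/\eta_l)^\sigma+C\nu^{-\alpha}\big)\|wu_l\|_l+C\varepsilon_l\eta_j^{n/2}+\|wd_{l+1}\|_{l+1}.$$

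For large $\nu$, the factor in brackets is at most $(\eta_{l+1}/\eta_l)^{\sigma_1}$. Iterate from $j$ to $i$ with the same weight, use $\sum_{l\le i}\varepsilon_l\le C\varepsilon_i$, and divide by $\eta_j^{n/2}$. Then (7) and the first inequality in (9) give (15) at the point $z$. ∎

The next theorem is the basic recursive estimate. It shows that the residual exceeds a fixed multiple of the tube width only on account of large increments $d_l$.

**Theorem 7** *Under the conditions of Lemma 6 there is a constant $\Lambda\ge1$, independent of $\nu$, such that for $q\in\{p,2\}$,*
$$\mathcal A_i(q):=\int_{\{A_i>\Lambda\varepsilon_i\}}A_i^q\le C\sum_{l\le i}\Big(\frac{\eta_i}{\eta_l}\Big)^{\sigma_0q}\int_{\{D_l>\varepsilon_l\}}D_l^q.\tag{16}$$

**Proof** Let $i=j+m$ and $r=\eta_i/\eta_j\in[\mu_0^m,\mu^m]$. Let $G$ be the largest of the three terms on the right of (15). By (9), Jensen's inequality and the slow variation of the kernel of $P_j$,
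$$\sup_{B(z,\eta_j)}A_i\le C_2r^{-n/2}G(z),\qquad\frac1{|B(z,\eta_j)|}\int_{B(z,\eta_j)}A_i^q\le(C_2G(z))^q,$$
with $C_2$ independent of $m$. Integrating over $z$ yields
$$\mathcal A_i(q)\le C_2^q\int_\Omega G^q,\qquad\Omega=\{C_2G>r^{n/2}\Lambda\varepsilon_i\}.$$

Fix $m$ with $C_1C_2\mu^{m(\sigma_1-\sigma_0)}\le1$. Then fix $\Lambda$ with $\mu_0^{mn/2}\Lambda\ge C_2\max\{C_1,C(m)\}$. On $\Omega$ the second term of (15) cannot be the largest. If the first is the largest, then $A_j>\Lambda\varepsilon_j$, because $\sigma_0>n/2$. If the third is the largest, the maximizing index $l$ satisfies $D_l>\varepsilon_l$. Therefore
$$\mathcal A_i(q)\le r^{\sigma_0q}\mathcal A_j(q)+C\sum_{j<l\le i}\int_{\{D_l>\varepsilon_l\}}D_l^q.$$

For $i\le m$, apply (15) with $j=1$ and $A_1=D_1$ to get $A_i\le C(\varepsilon_i+\max_{l\le i}D_l)$. After enlarging $\Lambda$, this proves (16) for $i\le m$. Induction in steps of $m$ completes the proof. ∎

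**Lemma 8** *Let Assumption 5 hold with $\nu$ sufficiently large. There is $c_*\in(0,1]$, independent of $\nu$, such that the quantity*
$$I=\sum_{j=1}^k\varepsilon_j^{2-p}\int_{\{D_j>c_*\varepsilon_j\}}D_j^p$$
*satisfies*
$$\sum_j\varepsilon_j^{2-p}\mathcal A_j(p)\le CI,\qquad\sum_j\varepsilon_j^2\eta_j^n\,\#S_j\le C_\nu I.\tag{17}$$

**Proof** Since $n(2-p)/2=\beta_*p$, condition A3 gives
$$(\varepsilon_i/\varepsilon_l)^{2-p}(\eta_i/\eta_l)^{\sigma_0p}\le C(1+i-l)^2\mu^{(i-l)(\sigma_0-\beta_*)p},\qquad i\ge l.$$
This is summable in $i$, so the first estimate follows from (16) for any $c_*\le1$.

Let $x\in X_j$ and $z\in B(x,\eta_j)$. We have $r_j=(y_j-F_j)+v_{j-1}+d_j$ and $\delta_j+\varepsilon_{j-1}+\delta_{j-1}\le(1-4\kappa)\varepsilon_j$. By (14) and (8),
$$|r_j(x)|\le(1-4\kappa)\varepsilon_j+C_3\big(\nu^{-\alpha}A_{j-1}(z)+D_j(z)\big).$$
Put $c_*=\min\{1,\kappa/C_3\}$. Since $\Lambda$ is independent of $\nu$, we may require $C_3\nu^{-\alpha}\Lambda\le\kappa$. Then
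$$|r_j(x)|\le(1-2\kappa)\varepsilon_j+C_3E_j(z),\qquad E_j=A_{j-1}\mathbf 1_{\{A_{j-1}>\Lambda\varepsilon_{j-1}\}}+D_j\mathbf 1_{\{D_j>c_*\varepsilon_j\}}.$$

Let $X_j'=\{x\in X_j:|r_j(x)|>(1-\kappa)\varepsilon_j\}$. For $x\in X'_j$ it follows that $|r_j(x)|\le CE_j$ throughout $B(x,\eta_j)$. Hence
$$\sum_{x\in X_j'}|r_j(x)|^p\le C_\nu\eta_j^{-n}\int E_j^p.$$

The function $U=\sum_{x\in X_j'}r_j(x)\omega_x$ satisfies $|r_j-U|\le\varepsilon_j$ on $X_j$. Lemma 4, (8) and (12) give
$$|s_j|\le C_\nu\sum_{x\in X_j'}|r_j(x)|(1+|\cdot-x|/\eta_j)^{-2b}.$$
As $p\le1$ and $2bp>n$, we conclude that $\sum_{X_j}|s_j|^p\le C_\nu\sum_{X_j'}|r_j|^p$.

By (11), a support vector either belongs to $X_j'$ or satisfies $|s_j|\ge\kappa\varepsilon_j$. Thus $\#S_j\le C_\nu\varepsilon_j^{-p}\eta_j^{-n}\int E_j^p$. Summing over $j$ and using the first estimate proves the second. ∎

We can now prove the oracle inequality. For $f\in L_2$ with needlet coefficients $\theta_\lambda$, put
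$$\zeta_j(x)=|y_j(x)-V_jf(x)|_{\delta_j},\qquad\Xi=\sum_{j=1}^k\frac1{M_j}\sum_{x\in X_j}\Big(\varepsilon_j^{2-p}\zeta_j(x)^p+(\eta_k/\eta_j)^{2\sigma_0}\zeta_j(x)^2\Big),$$
$$R_k=\sum_\lambda\min\{1,2^{|\lambda|}\eta_k\}^{2\sigma_0}\theta_\lambda^2.$$
The term $\Xi$ vanishes if the data at every level $j$ are within $\delta_j$ of $V_jf$. The term $R_k$ tends to zero as $k\to\infty$.

**Theorem 9** *There is $\nu_0$ such that, under Assumption 5 with $\nu\ge\nu_0$, for every $f\in L_2(\mathbb S^n)$ and all data,*
$$\|f-f_k\|_2^2+t_0^2\sum_{j=1}^k\#S_j\le C_\nu\Big(t_0^2+\sum_\lambda\min\{\theta_\lambda^2,\ t_{|\lambda|}^{2-p}|\theta_\lambda|^p\}+R_k+\Xi\Big).\tag{18}$$

**Proof** Take $F_j=V_jf+Q_j$, where $Q_0=0$ and
$$Q_j=\sum_{x\in X_j}\operatorname{sign}(y_j(x)-V_jf(x))\,\zeta_j(x)\,\omega_x.$$
Then $|y_j-F_j|\le\delta_j$ on $X_j$. For a small constant $c'$, call $\lambda$ *large* if $|\theta_\lambda|>c't_{|\lambda|}$. Write $f=g+g'$, where $g'$ is the sum of the large terms of the needlet expansion, and put
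$$\Gamma=\sum_{\lambda\text{ large}}t_{|\lambda|}^{2-p}|\theta_\lambda|^p.$$
Both $\Gamma$ and $\|g\|_2^2$ are bounded by a multiple of the sum over $\lambda$ in (18).

*Step 1: the number of support vectors.* By (4), $(V_j-V_{j-1})\psi_\lambda$ vanishes unless $2^{|\lambda|}\eta_j\asymp1$. In that case $t_{|\lambda|}\asymp t_{\bar\jmath}$, and (3) gives
$$[(V_j-V_{j-1})\psi_\lambda]_j\le C\eta_j^{-n/2}(1+|\cdot-x_\lambda|/\eta_j)^{-2b}.$$
Hence $[(V_j-V_{j-1})g]_j\le Cc'\varepsilon_j$. We fix $c'$ so that this is at most $c_*\varepsilon_j/2$. On the set $\{D_j>c_*\varepsilon_j\}$ we then have
$$D_j\le2[(V_j-V_{j-1})g'+Q_j-Q_{j-1}]_j.$$
Use the $p$-triangle inequality, (12), and $\varepsilon_j^{2-p}\eta_j^{n-np/2}=t_{\bar\jmath}^{2-p}$. The result is
$$I\le C\Gamma+C_\nu\Xi.\tag{19}$$
Since $\varepsilon_j^2\eta_j^n\ge t_0^2$, Lemma 8 bounds the second term on the left of (18).

*Step 2: the distribution function of the error.* For large $\nu$, (14) gives $|v_i|\le2\varepsilon_i$ wherever $A_i\le\Lambda\varepsilon_i$. Outside the supports of $s_{i+1},\dots,s_k$ we have $v_k=v_i+F_k-F_i$. Therefore
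$$|\{|v_k|>3\varepsilon_i\}|\le C\sum_{j>i}\eta_j^n\#S_j+|\{A_i>\Lambda\varepsilon_i\}|+|\{|F_k-F_i|>\varepsilon_i\}|.$$
Multiply by $\varepsilon_i^2$ and sum over $i$. The $\varepsilon_i$ grow geometrically, so by (17) the first two terms contribute at most $C_\nu I$.

For the third, write $F_k-F_i=(V_k-V_i)g+\big((V_k-V_i)g'+Q_k-Q_i\big)$. With $g^*=\sup_i|V_ig|$, geometric growth and the maximal theorem give
$$\sum_i\varepsilon_i^2\,|\{|(V_k-V_i)g|>\varepsilon_i/2\}|\le\int\sum_i\varepsilon_i^2\mathbf 1_{\{\varepsilon_i<4g^*\}}\le C\|g^*\|_2^2\le C\|g\|_2^2.$$
By Chebyshev's inequality, the other part contributes at most
$$C\sum_i\varepsilon_i^{2-p}\Big(\sum_{\lambda\text{ large}}|\theta_\lambda|^p\|(V_k-V_i)\psi_\lambda\|_p^p+\|Q_k\|_p^p+\|Q_i\|_p^p\Big)\le C\Gamma+C_\nu\Xi.$$
Here we used that $\|(V_k-V_i)\psi_\lambda\|_p^p\le C2^{-|\lambda|n(2-p)/2}$ by (3), and that this quantity vanishes unless $\eta_i>2^{-|\lambda|}$.

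*Step 3: conclusion.* Splitting the range of $|v_k|$ at the values $3\varepsilon_i$ gives
$$\|v_k\|_2^2\le C\varepsilon_1^2+C\sum_{i<k}\varepsilon_i^2|\{|v_k|>3\varepsilon_i\}|+\int_{\{|v_k|>3\varepsilon_k\}}v_k^2.$$
We have $\varepsilon_1\le Ct_0$, and the sum was bounded in Step 2. On the last set, $A_k>\Lambda\varepsilon_k$ and $|v_k|\le CA_k$. By (16) with $q=2$ and (8), the integral is at most
$$C\sum_l(\eta_k/\eta_l)^{2\sigma_0}\|d_l\|_l^2\le CR_k+C_\nu\Xi.$$
This uses (4), (12), and the equivalence of the native norm at scale $\eta_l$ with the $L_2$ norm on polynomials of degree at most $2/\eta_l$.

Finally, $f-f_k=(f-V_kf)-Q_k+v_k$, and $\|f-V_kf\|_2^2+\|Q_k\|_2^2\le R_k+C_\nu\Xi$. ∎

The count of support vectors is sharp for each target, in the following sense.

**Theorem 10** *Let $p<\tau<2$, and let Assumption 5 hold with $\nu\ge\nu_0(\tau)$. For $f\in L_2$, run Algorithm 1 through all levels with $y_j=V_jf|_{X_j}$ and $t_i\equiv t$. Put $S(t)=\sum_j\#S_j$ and $\mathcal N(t)=\#\{\lambda:|\theta_\lambda|>t\}$. Then, with constants independent of $f$,*
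$$\sup_{t>0}t^\tau S(t)\asymp\sup_{t>0}t^\tau\mathcal N(t).$$

**Proof** Here $\Xi=0$. Put $\Sigma(t)=\sum_{|\theta_\lambda|>c't}(|\theta_\lambda|/t)^p$. By (17) and (19),
$$S(t)\le C_\nu\Sigma(t),\qquad\sum_j\eta_j^{-n}\varepsilon_j^{-p}\mathcal A_j(p)\le C\Sigma(t).\tag{20}$$
Summation over dyadic ranges of $|\theta_\lambda|$ shows that a bound $\mathcal N(t)\le Qt^{-a}$ for all $t$, with $a>p$, implies $\Sigma(t)\le C_aQt^{-a}$. The same applies to sums of such powers. This proves one inequality.

Conversely, $\theta_\lambda=\sum_j(s_j+v_j-v_{j-1},\psi_\lambda)_{L_2}$, where the sum is over the boundedly many $j$ with $2^{|\lambda|}\eta_j\asymp1$. At most $C_\nu S(t)$ indices $\lambda$ have $x_\lambda$ within $(\nu+1)\eta_j$ of $S_j$ for one of these $j$. For every other $\lambda$, these $s_j$ vanish on $B(x_\lambda,\nu\eta_j)$. Then (3), (8), (13) and (14) give
$$|\theta_\lambda|\le C_4t+C\nu^{-\alpha}\sum_{j:\,2^{|\lambda|}\eta_j\asymp1}\eta_j^{n/2}A_j(x_\lambda).$$

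If also $|\theta_\lambda|>2C_4t$, then $A_j\ge c\nu^\alpha\varepsilon_j>\Lambda\varepsilon_j$ on $B(x_\lambda,\eta_j)$ for one of these $j$, provided $\nu$ is large. For fixed $j$ these caps have bounded overlap. By (20),
$$\mathcal N(2C_4t)\le C_\nu S(t)+C\nu^{-\alpha p}\Sigma(t).$$

For $a>0$, the number $Q_a=\sup_t\mathcal N(t)/(t^{-\tau}+at^{-2})$ is finite because $f\in L_2$. The last inequality yields
$$Q_a\le C_\nu\sup_tt^\tau S(t)+C_\tau\nu^{-\alpha p}Q_a.$$
For large $\nu$ the last term can be absorbed. Now let $a\to0$. ∎

**Remark 11** If the suprema in Theorem 10 are finite and $t\le1$, then (18) gives $\limsup_k\|f-f_k\|_2^2=O(t^{2-\tau})$. Thus $O(N)$ support vectors yield the error $O(N^{-(1/\tau-1/2)})$, as the $N$ largest needlet terms do. The target need not be continuous or bounded.

## 5. Multiscale analysis for random noise

**Assumption 12** The pairs $(z_m,Y_m)$, $m=1,\dots,2M$, are independent and identically distributed. The sites have a known density $\varrho\ge\varrho_0>0$, and $Y_m=f(z_m)+\xi_m$. For a known $B>0$,
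$$\|f\|_\infty\le B,\qquad\mathbb E(\xi_m\mid z_m)=0,\qquad\mathbb E(e^{|\xi_m|/B}\mid z_m)\le2.$$

From now on, constants may also depend on $\nu$ and $\varrho_0$. Let $M$ be large, and let $k$ be the last level with $M\eta_k^n\ge\log M$. The first half of the sample provides the averages
$$y_j(x)=\frac1M\sum_{m=1}^M\frac{Y_m}{\varrho(z_m)}K_j(x,z_m),\qquad x\in X_j.$$

For $J=0,\dots,\bar k$, run Algorithm 1 with
$$t_i=\kappa_1B\sqrt{\frac{1+(i-J)_+}{M}},$$
where $\kappa_1$ is a sufficiently large constant. These numbers satisfy A3. Thresholds of this form were introduced for wavelets by Delyon and Juditsky (1996). Denote the output by $f^J$ and its number of support vectors by $S^J$.

Finally, let $(\hat f,\hat S)$ be the pair $(f^J,S^J)$ that minimizes the hold-out criterion
$$\|f^J\|_2^2-\frac2M\sum_{m=M+1}^{2M}\frac{Y_mf^J(z_m)}{\varrho(z_m)}+\frac{B^2}MS^J.$$
For $B'>0$ let $\mathcal F=\{f:\|f\|_\infty\le B,\ \|f\|_{B^\beta_{q,\infty}}\le B'\}$. The estimator does not depend on $\beta$, $q$ or $B'$.

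**Theorem 13** *Let Assumptions 5 and 12 hold, with $\nu\ge\nu_0$ and the parameters above.*

*(a) With $t=B\sqrt{(\log M)/M}$,*
$$\mathbb E\Big(\|f-\hat f\|_2^2+\frac{B^2}M\hat S\Big)\le C\Big(t^2+\sum_\lambda\min\{\theta_\lambda^2,\ t^{2-p}|\theta_\lambda|^p\}\Big).$$

*(b) If $0<q\le\infty$ and $n(1/q-1/2)_+<\beta<\beta_*$, then*
$$\sup_{f\in\mathcal F}\mathbb E\|f-\hat f\|_2^2\le CM^{-2\beta/(2\beta+n)},\qquad\sup_{f\in\mathcal F}\mathbb E\hat S\le CM^{n/(2\beta+n)},$$
*where $C$ also depends on $\beta,q,B,B'$.*

**Proof** *Step 1: the data errors.* Fix $J$, and put $e_j=B(M\eta_j^n)^{-1/2}$ and $L_j=1+(\bar\jmath-J)_+$. Then $\delta_j=\kappa\kappa_1e_j\sqrt{L_j}$ and $L_j\le CM\eta_j^n$.

The summands defining $y_j(x)$ have mean $V_jf(x)$. By (2), their absolute moments of order $r\ge2$ are at most $r!\,CB^2\eta_j^{-n}(CB\eta_j^{-n})^{r-2}$. Bernstein's inequality gives
$$\mathbb P\big(|y_j(x)-V_jf(x)|>ue_j\big)\le2\exp\big(-c\min\{u^2,u(M\eta_j^n)^{1/2}\}\big)\le2e^{-cu\sqrt{L_j}},\qquad u\ge\sqrt{L_j}.$$
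If $\kappa\kappa_1\ge1$, it follows that $\mathbb E\zeta_j(x)^r\le Ce_j^re^{-c\kappa\kappa_1L_j}$ for $r\in\{p,2\}$. Fix $\kappa_1$ so large that $e^{-c\kappa\kappa_1}\le2^{-n-1}$. Then
$$\mathbb E\,\Xi\le C\sum_j\varepsilon_j^22^{-(n+1)L_j}\le CB^22^{Jn}/M.$$

Writing $\mathcal L_J=\|f-f^J\|_2^2+B^2S^J/M$, we obtain from Theorem 9
$$\mathbb E\mathcal L_J\le C\Big(\frac{B^22^{Jn}}M+\sum_\lambda\min\{\theta_\lambda^2,t_{|\lambda|}^{2-p}|\theta_\lambda|^p\}+R_k\Big).\tag{21}$$

*Step 2: the selection.* Condition on the first half of the sample. The linear functional
$$\ell(g)=\frac1M\sum_{m>M}\frac{Y_mg(z_m)}{\varrho(z_m)}-(f,g)_{L_2}$$
satisfies $\mathbb E\ell(g)^2\le CB^2\|g\|_2^2/M$. For fixed $J$, let $\ell^*$ be the maximum of $|\ell(g)|/\|g\|_2$ over the nonzero differences $g=f^{J'}-f^J$, or zero if there are none. There are $O(\log M)$ differences, so $\mathbb E(\ell^*)^2\le Ct^2$.

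The selected index $\hat J$ satisfies $\mathcal L_{\hat J}\le\mathcal L_J+2\ell^*(\mathcal L_{\hat J}^{1/2}+\mathcal L_J^{1/2})$. Hence $\mathcal L_{\hat J}\le3\mathcal L_J+8(\ell^*)^2$, and
$$\mathbb E\mathcal L_{\hat J}\le3\min_J\mathbb E\mathcal L_J+Ct^2.\tag{22}$$

*Step 3: proof of (a).* Take $J=0$. Since $t\asymp B\eta_k^{n/2}$, (3) gives
$$|\theta_\lambda|\le CB2^{-|\lambda|n/2}\le Ct(2^{|\lambda|}\eta_k)^{-n/2}.\tag{23}$$
For $|\lambda|\le\bar k$ we have $t_{|\lambda|}\le Ct$, and for $|\lambda|>\bar k$ we have $|\theta_\lambda|\le Ct$. The sum in (21) is therefore bounded by a multiple of the sum in (a).

The same is true of $R_k$, term by term. This is clear if $|\theta_\lambda|\le t$. Otherwise it follows from (23) and $n(2-p)/2<2\sigma_0$.

*Step 4: proof of (b).* There are $O(2^{in})$ needlets of level $i$, so by Hölder's inequality we may assume $q\le2$. The hypotheses then say that
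$$p(\beta+n/2)<n<q(\beta+n/2).$$
Choose $J$ with $2^J\asymp M^{1/(2\beta+n)}$. This index is at most $\bar k$ for large $M$, and the remaining values of $M$ are covered by (a). Note that $t_0\asymp2^{-J(\beta+n/2)}$.

By Hölder's inequality, the levels $i\le J$ contribute to the sum in (21) at most
$$C\sum_{i\le J}t_0^{2-p}2^{i(n-p(\beta+n/2))}\le Ct_0^22^{Jn}.$$
Since $p\le q\le2$, each minimum is also at most $t_{|\lambda|}^{2-q}|\theta_\lambda|^q$. The other levels thus contribute at most
$$C\sum_{i>J}(1+i-J)\,t_0^{2-q}2^{i(n-q(\beta+n/2))}\le Ct_0^22^{Jn}.$$

The first inequality in (23) and the Besov bound give $\sum_{|\lambda|=i}\theta_\lambda^2\le C2^{-iq\beta}$. As $q\beta<2\sigma_0$,
$$R_k\le C\eta_k^{q\beta}\le C\Big(\frac{\log M}M\Big)^{q\beta/n}\le CM^{-2\beta/(2\beta+n)},$$
because $q\beta/n>2\beta/(2\beta+n)$. Since $t_0^22^{Jn}\asymp M^{-2\beta/(2\beta+n)}$, both claims follow from (21) and (22). ∎

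**Remark 14** The last example of Zhong, Le Gia and Wang (2019) is a smooth function plus a multiple of the indicator of a cap in $\mathbb S^2$. Their kernel is $W(r)=(1-r)_+^2$, so $\sigma=3/2$ and we may take $p<1$. By (3) and the vanishing means of the needlets of positive level, the indicator has $\sum_{|\lambda|=i}|\theta_\lambda|^r\le C2^{i(1-r)}$ for $r\in\{p,2\}$. The coefficients of the smooth part decay faster. Splitting the sum in Theorem 13(a) at $2^i\asymp1/t$ gives the risk $O(\sqrt{(\log M)/M})$, with $O(\sqrt{M\log M})$ support vectors on average.

## 6. Optimality of the rates

The arguments of this section are adaptations of classical ones: Assouad's lemma (Tsybakov, 2009), the counting of sign patterns (Maiorov and Ratsaby, 1999), and the lower bound for linear estimators (Donoho and Johnstone, 1998).

**Theorem 15** *Let $\beta>0$ and $0<q\le\infty$, and let the centres satisfy A2. Let the sites be uniformly distributed and the noise be $N(0,B^2/4)$, independent of the sites.*

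*(a) Every estimator has maximal risk at least $cM^{-2\beta/(2\beta+n)}$ on $\mathcal F$.*

*(b) Suppose an estimator is a linear combination of functions $\Phi_j(\cdot,x)$ with $x\in X_j$, $j\ge1$, and has maximal risk $O(M^{-2\beta/(2\beta+n)})$ on $\mathcal F$. Then, for large $M$ and some $f\in\mathcal F$, its expected number of terms is at least $cM^{n/(2\beta+n)}$.*

*(c) If $q<2$ and $\beta\ge n/q$, every estimator that is linear in $Y_1,\dots,Y_{2M}$ has maximal risk at least $cM^{-2\beta'/(2\beta'+n)}$ on $\mathcal F$, where $\beta'=\beta-n(1/q-1/2)<\beta$.*

**Proof** Take $K\asymp r^{-n}$ disjoint caps of radius $r$, obtained from $B(x_0,r)$ by rotations $O_1,\dots,O_K$. Let $\varphi$ be a standard smooth bump supported in $B(x_0,r)$ and equal to $1$ on $E=B(x_0,r/2)$. Put $\varphi_m=\varphi\circ O_m^{-1}$.

For $|\lambda|=i$ and every $A$, (2) gives
$$|(\varphi,\psi_\lambda)_{L_2}|\le C\begin{cases}r^n2^{in/2}(1+2^i|x_\lambda-x_0|)^{-A},&2^ir\le1,\\2^{-in/2}(2^ir)^{-A}(1+|x_\lambda-x_0|/r)^{-A},&2^ir>1.\end{cases}$$
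In the second case we have moved powers of $\Delta$ onto $\varphi$. Hence, for small $c$, all the functions
$$f_e=cr^\beta\sum_me_m\varphi_m,\qquad e\in\{\pm1\}^K,$$
belong to $\mathcal F$. So does each $cr^{\beta-n/q}\varphi_m$ when $\beta\ge n/q$.

(a) Changing one sign changes $f_e$ by $\asymp r^{2\beta+n}$ in squared norm, and the corresponding Kullback–Leibler divergence is $O(Mr^{2\beta+n})$. Assouad's lemma with $r\asymp M^{-1/(2\beta+n)}$ gives the lower bound $cKr^{2\beta+n}\asymp r^{2\beta}$.

(b) We have $K|E|\ge c_3>0$ for all small $r$. Given $N\ge1$, let $j_0\ge0$ be the least index such that $N$ caps of radius $\eta_{j_0+1}$ have total measure at most $c_3/16$. The span $\mathcal V$ of the levels $j\le j_0$ has dimension at most an integer $D\asymp N$. Choose $r$ so that $K$ is comparable to a large fixed multiple of $D$.

For $x\in E$, the vectors $(v(O_mx))_m$ with $v\in\mathcal V$ have at most $(\mathrm eK/D)^D$ sign patterns, by the Sauer–Shelah lemma; zero is counted as positive. A uniformly random $e$ agrees with a given pattern in more than $3K/4$ places with probability at most $\exp(-K/8)$. By the choice of $K$, this happens for some pattern with probability at most $1/2$.

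By Fubini's theorem there is a single $e$ for which it fails on at least half of $E$. Thus every $v\in\mathcal V$ satisfies $|f_e-v|\ge cr^\beta$ on a set of measure at least $c_3/8$. Adding $N$ kernels of higher levels changes $v$ on a set of measure at most $c_3/16$. So every $N$-term expansion is at squared distance at least $cN^{-2\beta/n}$ from $f_e$.

Take $N$ to be a small multiple of $M^{n/(2\beta+n)}$. By Markov's inequality, at $f_e$ the estimator has more than $N$ terms with probability at least $1/2$.

(c) Normalize the $\varphi_m$ in $L_2$. Then $a\varphi_m\in\mathcal F$ with $a=cr^{\beta'}$. The inner product of the estimator with $\varphi_m$ is $\ell_m\cdot Y$, where $\ell_m\in\mathbb R^{2M}$ depends only on the sites. Choose $m$ to minimize $v=\mathbb E|\ell_m|^2$, and let $\varphi_m(z)$ be the vector of values at the sites. The risk at $a\varphi_m$ is at least
$$a^2\,\mathbb E\big(1-\ell_m\cdot\varphi_m(z)\big)^2+KvB^2/4.$$
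By the Cauchy–Schwarz inequality, $\mathbb E|\ell_m\cdot\varphi_m(z)|\le C\sqrt{Mv}$. Hence either $v\ge c/M$ or the first term is at least $a^2/4$. The risk is therefore at least $c\min\{r^{2\beta'},r^{-n}/M\}$. Taking $r\asymp M^{-1/(2\beta'+n)}$ completes the proof. ∎

**Remark 16** The averaging in Section 5 is linear, so by Theorem 15(c) no fixed averaging can account for the rate in Theorem 13(b) on these classes. We have not made $\nu_0$ or $\kappa_1$ explicit. The results do not cover $\beta\ge\sigma$, an unknown density of the sites, or a cut-off parameter that is the same at all levels.
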